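# Learning Mixtures of Product Distributions from Incomplete Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent class model is a mixture of $k$ product distributions on $n$ categorical attributes. In surveys, rating data and genotyping, each record usually reveals only some of these attributes. We ask how many attributes per record are needed to learn the joint distribution in total variation distance, with no assumption on the components. The best known answer was $\min\{2k-1,n\}$, with a sample size exponential in that number. We show that, at fixed accuracy, the threshold is $\min\{k,\sqrt n\}$ up to a factor $k^{o(1)}$. For polynomially many classes, we also determine the logarithm of the sample complexity above the threshold, up to a factor $n^{o(1)}$. When each attribute is observed with any constant probability, polynomially many records suffice. The upper bounds follow from a dimension-free reverse data-processing inequality for the erasure channel.

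## 1 Introduction

Mixtures of product distributions are among the oldest models of heterogeneous categorical data [1]. Their theory mostly assumes complete records. In practice, a respondent answers only part of a questionnaire and a user rates only a few items. This paper studies when such fragments determine the distribution of a whole record, and how many of them are needed.

Let $\Sigma$ be an alphabet of size $q\ge2$. A *$k$-mixture* on $\Sigma^n$ is a distribution of the form

$$\mu(x)=\sum_{j=1}^k w_jP_j(x),\qquad P_j(x)=\prod_{t=1}^nP_{j,t}(x_t),$$

where $w$ is a probability vector and each $P_{j,t}$ is a distribution on $\Sigma$. Weights may be arbitrarily small and components arbitrarily close, so the parameters need not be identifiable. We write $\mu_S$ for the marginal on $S\subseteq[n]$, and $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$.

Our learner sees at most $r$ coordinates of each independent draw from $\mu$, and must output $\hat\mu$ with $\mathrm{TV}(\mu,\hat\mu)\le\epsilon$ on all of $\Sigma^n$. Following [2], we call $r$ the *aperture*. Aperture $2k-1$ is known to suffice [3, 4], which is no saving once $k>n/2$. We prove that aperture $\sqrt n\cdot k^{o(1)}$ suffices for every fixed $\epsilon$. For example, a mixture with $n^{10}$ classes can be learned from records that show $n^{0.51}$ attributes each, but not from records that show $n^{0.49}$. Our guarantees concern sample complexity, and we do not bound computation.

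Section 2 reviews earlier work. Section 3 states the results, Section 4 derives them from five lemmas, and Section 5 concludes. The lemmas are proved in Appendix A.

## 2 Related Works

Density estimation for product mixtures from complete records was studied by Feldman, O'Donnell and Servedio [5] and by Chen and Moitra [3]. The latter show that two $k$-mixtures that are far apart differ in a moment of order at most $2k$, and that order $o(k)$ does not suffice when the dimension is unrestricted. Kwon, Efroni, Caramanis and Mannor [4] obtain a sharper quantitative form for reward-mixing decision processes. In our notation, it bounds the distance by $(4nq)^d$ times the largest discrepancy among moments of order at most $d=\min\{2k-1,n\}$. These are the closest results to ours. The sample bounds they give are exponential in $d$, even when half of the entries are observed.

Recovering the parameters is a stronger requirement. When the coordinates are identically distributed given the class, Rabani, Schulman and Swamy [2] show that aperture $2k-1$ is necessary and sufficient. Gordon et al. [6] give nearly optimal bounds, exponential in $k$, for separated product mixtures. Our results show that a much smaller aperture can determine the distribution.

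A second line of work is population recovery [7, 8]. Moitra and Saks [9] estimate the probability of every string to additive error $\epsilon$ from erased samples, at polynomial cost for any constant erasure rate. Sharp exponents were found in [10, 11]. This solves our problem when the components are point masses. For general components, every string may have exponentially small probability, and an additive guarantee says nothing about total variation.

We use three ideas from that literature:

- Lemma 3 is the three-lines argument of Polyanskiy, Suresh and Wu [10] (see also [9, 11]), written for arbitrary product tests.
- The recursion in Lemma 2 is modelled on the partial identification of Wigderson and Yehudayoff [8].
- Suppressing distant components before making a low-degree expansion appears in the work of Lovett and Zhang [12] and of De, Saks and Tang [13].

Learning from a bounded number of attributes per example goes back to Ben-David and Dichterman [14]. Pairs of distributions with equal low-order marginals are studied under the name of bounded indistinguishability [15]. Mixtures of i.i.d. bits are known to give distinguishable pairs that agree on $\Omega(\sqrt n)$ coordinates [16]. Our lower bound is a standard Chebyshev construction of this kind. The upper bounds are the main contribution.

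## 3 Main Result

Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change between occurrences. Put

$$\Gamma(k)=\exp\Big(C\sqrt{\log(16k)\,\log\log(16k)}\Big)=k^{o(1)}.$$

**Definition 1 (Aperture).** A learner has aperture $r$ if it inspects at most $r$ coordinates of each sample, possibly chosen adaptively. It *$(\epsilon,\zeta)$-learns* $k$-mixtures if, for every $k$-mixture $\mu$, its output is within total variation $\epsilon$ of $\mu$ with probability at least $1-\zeta$.

**Definition 2 (Erasure).** The channel $\mathsf E_p$ keeps each coordinate independently with probability $p$, and otherwise replaces it by a new symbol $\bot$.

Erasures can only decrease total variation. Our first theorem limits the decrease, independently of $n$ and $q$.

**Theorem 1 (Reverse Data Processing for Product Mixtures).** *Let $\mu,\nu$ be $k$-mixtures with $\mathrm{TV}(\mu,\nu)\ge\epsilon>0$. For every $p\in(0,1]$,*

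$$\mathrm{TV}(\mathsf E_p\mu,\mathsf E_p\nu)\ \ge\ \max\Big\{\big(\tfrac{\epsilon}{2}\big)^{\Gamma(k)/p},\ \big(\tfrac{\epsilon}{2k}\big)^{C/p^{C}}\Big\}.\tag{1}$$

**Theorem 2 (Sufficient Aperture and Sample Size).** *Let $1\le r\le n$ and $\epsilon,\zeta\in(0,1)$. Define $L$ in either of the following ways:*

*(a) $L=C\min\big\{\Gamma(k)\frac nr\log\frac2\epsilon,\ (\frac nr)^{C}\log\frac{2k}\epsilon\big\}$, provided that $L\le r$;*

*(b) $L=2k\log(3n/\epsilon)$, provided that $r\ge2k-1$.*

*Then a learner that sees a uniformly random set of $r$ coordinates of each sample $(\epsilon,\zeta)$-learns $k$-mixtures from*

$$N=O\Big(e^{2L}\big(knq\,(L+\log(knq))+\log(1/\zeta)\big)\Big)\tag{2}$$

*samples, and its output is a $k$-mixture. The same holds for samples from $\mathsf E_p\mu$ with $p$ known, taking $e^{-L}$ to be the right side of (1).*

Part (b) follows from [3, 4] and is included for comparison. For constant $p$, the last assertion gives $N=\mathrm{poly}(n,q,k,1/\epsilon,\log(1/\zeta))$.

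**Theorem 3 (Necessary Aperture and Sample Size).** *Suppose a learner with aperture $r$ $(\epsilon,1/3)$-learns $k$-mixtures from $N$ samples, where $\epsilon<1/4$. Put $m_0=\lfloor c\min\{k,\sqrt n\}\rfloor$ and $m_1=\lfloor c\min\{k,\sqrt n,n/r\}\rfloor$. If $m_0\ge10$, then $r\ge m_0$. If $m_1\ge10$, then $N\ge e^{m_1}/3$.*

**Corollary 1.** *Fix $q\ge 2$, $\epsilon\in(0,1/4)$, $\kappa>0$ and $\beta\in(0,1)$, and take $\zeta=1/3$. Let $k=\lceil n^\kappa\rceil$, $r=\lceil n^\beta\rceil$ and $n\to\infty$. If $\beta<\min\{\kappa,1/2\}$, no number of samples suffices. If $\beta>\min\{\kappa,1/2\}$, the optimal number of samples is*

$$\exp\big(n^{\min\{\kappa,\,1-\beta\}+o(1)}\big).$$

### 3.1 Algorithm

We fit the distribution of the incomplete records by the minimum distance method [17, Chapter 6]. For a mixture $\nu$, let $\bar\nu$ be the law of one incomplete record, including the set of observed positions.

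> **Algorithm 1: Minimum distance fit to incomplete records**
>
> *Inputs:* $N$ incomplete records, $k$, and $\gamma=e^{-L}$.
>
> 1. Form a finite set $\mathcal M$ of $k$-mixtures such that every $k$-mixture is within total variation $\gamma/10$ of a member.
> 2. Let $\mathcal Y$ consist of the events $\{\bar\nu>\bar\nu'\}$ for $\nu,\nu'\in\mathcal M$. Let $\hat\pi(E)$ be the empirical frequency of $E$.
> 3. Output a $\hat\mu\in\mathcal M$ that minimizes $\max_{E\in\mathcal Y}|\bar{\hat\mu}(E)-\hat\pi(E)|$.

Rounding the weights and the $kn$ coordinate distributions gives $\log|\mathcal M|=O(knq\log(knq/\gamma))$. The estimator is standard. The work lies in showing that a mixture which fits the incomplete records also fits the complete ones.

### 3.2 Discussions

Suppose two distributions are distinguished by a bounded test $\prod_t\varphi_t(x_t)$ after half of the coordinates have been erased. Complex interpolation then shows that they remain distinguishable at observation rate $p$, with the advantage raised to the power $1/p$. So the main task is to find a test of this product form.

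This is relatively easy when all components are close to one product distribution. Otherwise we must first isolate a group of nearby components. A likelihood test does so, but it compares all the likelihoods at once and is not of product form. We instead use a short sequence of filters, each depending on only two sums over the coordinates. Balancing the number of filters against the depth of the recursion produces $\Gamma(k)$.

For very large $k$, the second term in Theorem 2(a) is the useful one. At fixed $\epsilon<1/4$, it gives aperture $o(n)$ whenever $\log k=o(n)$. This condition is also necessary: the uniform distributions on even and odd strings of length $d$ are $2^{d-1}$-mixtures that agree on every $d-1$ coordinates.

## 4 Proof of Theorems 1–3

A *signed $K$-mixture* is a signed measure $\Delta=\sum_{j=1}^Kc_jP_j$, where the $P_j$ are product distributions over a finite alphabet and $\sum_j|c_j|\le1$. If $\mu,\nu$ are $k$-mixtures, then $(\mu-\nu)/2$ is a signed $2k$-mixture with $\ell_1$ norm $\mathrm{TV}(\mu,\nu)$.

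The image $\mathsf E_p\Delta$ is again a signed $K$-mixture, and

$$\|\mathsf E_p\Delta\|_1=\mathbb E_S\|\Delta_S\|_1,$$

where $S$ contains each coordinate independently with probability $p$. We call this a random set of *rate* $p$. The norm above is nondecreasing in $p$, and $\|\mathsf E_{p'}\mathsf E_p\Delta\|_1=\|\mathsf E_{pp'}\Delta\|_1$.

A *product test* is a complex function $\varphi(x)=\prod_t\varphi_t(x_t)$ with all $|\varphi_t|\le1$. Write $\langle\Delta,\varphi\rangle=\sum_x\Delta(x)\varphi(x)$, and let $\|\Delta\|_\otimes$ be the maximum of $|\langle\Delta,\varphi\rangle|$ over product tests. Clearly $\|\Delta\|_\otimes\le\|\Delta\|_1$.

The first lemma handles constant observation rates.

**Lemma 1.** *There is an absolute constant $C_0$ such that, for every signed $K$-mixture and every $p\in(0,1]$,*

$$\|\mathsf E_p\Delta\|_1\ge(\|\Delta\|_1/K)^{C_0p^{-C_0}}.$$

The second is the main step. It finds a single product test, however spread out the components are.

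**Lemma 2.** *Let $K\ge16$. Every signed $K$-mixture with $\|\Delta\|_1\ge\epsilon>0$ satisfies*

$$\log\frac1{\|\Delta\|_\otimes}\le\exp\Big(C\sqrt{\log K\log\log K}\Big)\log\frac2\epsilon .$$

The third gives the dependence on $p$.

**Lemma 3.** *If $\Delta$ is any signed measure with $\|\Delta\|_1\le1$ and $p\in(0,1]$, then $\|\mathsf E_p\Delta\|_1\ge\|\mathsf E_{1/2}\Delta\|_\otimes^{1/p}$.*

The last two supply the known bound for small $k$ and the hard instances.

**Lemma 4 (after [3, 4]).** *Every real linear combination $\Delta$ of $K$ product distributions satisfies $\|\Delta\|_1\le\sum_{|S|\le K-1}2^{|S|}\|\Delta_S\|_1$.*

**Lemma 5.** *Let $C_5=16000$, and let $m\ge10$ be an integer with $C_5m^2\le n$. There are $m$-mixtures $\mu,\nu$ with components of the form $\mathrm{Bern}(\theta)^{\otimes n}$ and $\mathrm{TV}(\mu,\nu)\ge1/2$. Their marginals on $r$ coordinates are equal if $r<m$, and are within total variation $e^{-m}$ if $2e^2C_5mr\le n$.*

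**Proof of Theorem 1.** Put $\Delta=(\mu-\nu)/2$. Lemma 1 gives the second bound in (1). It also gives $\|\mathsf E_{1/2}\Delta\|_1\ge\epsilon':=(\epsilon/2k)^{C}$. Add zero coefficients to regard $\mathsf E_{1/2}\Delta$ as a signed $16k$-mixture, and apply Lemma 2. Since $\log(2/\epsilon')=O(\log(2k)\log(2/\epsilon))$, we get $\|\mathsf E_{1/2}\Delta\|_\otimes\ge(\epsilon/2)^{\Gamma(k)}$ when the constant in $\Gamma$ is large enough. Lemma 3 now gives the first bound. ∎

**Proof of Theorem 2.** We claim that any two $k$-mixtures satisfy

$$\mathrm{TV}(\mu,\nu)\ge\epsilon\quad\Longrightarrow\quad\mathrm{TV}(\bar\mu,\bar\nu)\ge\gamma.\tag{3}$$

For independent erasures this is Theorem 1. For aperture $r$, put $\Delta=(\mu-\nu)/2$ and let $\alpha_s\le1$ be the average of $\|\Delta_S\|_1$ over sets of size $s$. Then $\alpha_s$ is nondecreasing and $\alpha_r=\mathrm{TV}(\bar\mu,\bar\nu)$.

In case (a), take $p=r/(8n)$. A set of rate $p$ has more than $r$ elements with probability at most $\binom nrp^r\le(e/8)^r\le e^{-r}$. For a large enough constant in $L$, Theorem 1 gives

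$$2e^{-L}\le\|\mathsf E_p\Delta\|_1\le\alpha_r+e^{-r}.$$

Since $L\le r$, this proves (3). In case (b), Lemma 4 gives $\epsilon\le(2n+1)^{2k-1}\alpha_r$, which again proves (3).

The minimum distance estimate satisfies [17, Theorem 6.3]

$$\mathrm{TV}(\bar{\hat\mu},\bar\mu)\le3\min_{\nu\in\mathcal M}\mathrm{TV}(\bar\nu,\bar\mu)+2\max_{E\in\mathcal Y}|\bar\mu(E)-\hat\pi(E)|.$$

The minimum is at most $\gamma/10$. With $N$ as in (2), Hoeffding's inequality and a union bound make the maximum at most $\gamma/10$ with probability at least $1-\zeta$. The left side is then less than $\gamma$, so (3) gives $\mathrm{TV}(\hat\mu,\mu)<\epsilon$. ∎

**Proof of Theorem 3.** Take the pair in Lemma 5. Given the component, the coordinates are i.i.d. Hence the answers to $r$ distinct, adaptively chosen queries have the law of the first $r$ coordinates. Because $\epsilon<1/4$, a successful learner tells $\mu$ from $\nu$, so the two laws of its observations are at distance at least $1/3$.

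Choose $c$ small enough for the conditions of Lemma 5. With $m=m_0$ and $r<m_0$, the two laws coincide. With $m=m_1$, their distance is at most $Ne^{-m_1}$. ∎

**Proof of Corollary 1.** Theorem 3 gives the impossibility statement. Suppose $\beta>\min\{\kappa,1/2\}$. Then $\min\{\kappa,1-\beta\}<1/2$, and Theorem 3 gives the lower bound. If $\kappa\le1-\beta$, then $\beta>\kappa$ and Theorem 2(b) applies. If $\kappa>1-\beta$, then $\beta>1/2$ and Theorem 2(a) applies with $L\le n^{1-\beta+o(1)}\le r$. ∎

## 5 Conclusions

Learning a mixture of $k$ product distributions in dimension $n$ requires $\min\{k,\sqrt n\}$ attributes per record, up to a factor $k^{o(1)}$. For polynomially many classes, the exponents of the aperture and of the logarithm of the sample size are both determined. Erasing entries independently at any constant rate costs only a polynomial factor in samples.

Two questions remain. We do not know whether $\Gamma(k)$ can be replaced by $O(\log k)$, which would also sharpen the threshold for much larger $k$. In addition, Algorithm 1 is an exhaustive search, and we do not know whether a faster algorithm attains the same sample bounds.

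## References

[1] P. Lazarsfeld and N. Henry. *Latent Structure Analysis*. Houghton Mifflin, 1968.

[2] Y. Rabani, L. Schulman and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. ITCS, 2014.

[3] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. STOC, 2019.

[4] J. Kwon, Y. Efroni, C. Caramanis and S. Mannor. Reward-mixing MDPs with a few latent contexts are learnable. arXiv:2210.02594, 2022.

[5] J. Feldman, R. O'Donnell and R. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*, 2008.

[6] S. Gordon, E. Jahn, B. Mazaheri, Y. Rabani and L. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. COLT, 2024.

[7] Z. Dvir, A. Rao, A. Wigderson and A. Yehudayoff. Restriction access. ITCS, 2012.

[8] A. Wigderson and A. Yehudayoff. Population recovery and partial identification. FOCS, 2012.

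[9] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.

[10] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. COLT, 2017.

[11] A. De, R. O'Donnell and R. Servedio. Sharp bounds for population recovery. *Theory of Computing*, 2020.

[12] S. Lovett and J. Zhang. Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. STOC, 2015.

[13] A. De, M. Saks and S. Tang. Noisy population recovery in polynomial time. FOCS, 2016.

[14] S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *J. Comput. Syst. Sci.*, 1998.

[15] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO, 2016.

[16] A. Bogdanov, K. Dinesh, Y. Filmus, Y. Ishai, A. Kaplan and A. Srinivasan. Bounded indistinguishability for simple sources. ITCS, 2022.

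[17] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[18] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[19] N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM*, 1995.

## Appendix A. Auxiliary Lemmas and Proofs

For product distributions $P,Q$, define

$$h_t(P,Q)=1-\sum_y\sqrt{P_t(y)Q_t(y)}\in[0,1],\qquad D_S(P,Q)=\sum_{t\in S}h_t(P,Q),\qquad D=D_{[n]}.$$

We abbreviate $D_S(P_i,P_j)$ to $D_S(i,j)$, and likewise for $h_t$. With $\psi_P=(\sqrt{P_t(y)})_{t,y}$, we have $2D(P,Q)=\|\psi_P-\psi_Q\|_2^2$. Thus $\sqrt D$ satisfies the triangle inequality.

**Lemma A.1.**

*(i) Put $\bar P_t=(P_t+Q_t)/2$ and $u_t=(P_t-Q_t)/(P_t+Q_t)$, with $0/0=0$. Then $h_t\le\mathbb E_{\bar P_t}u_t^2\le2h_t$. For complex $z$,*

$$\|Q_t+z(P_t-Q_t)\|_1\le1+|2z-1|^2h_t.$$

*(ii) For any real functions with $|u_t|\le1$, put $v_P=\sum_t\mathbb E_{P_t}u_t^2$. Then, with $D=D(P,Q)$,*

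$$\sqrt{v_P}\le\sqrt{v_Q}+\sqrt{2D},\qquad\sum_t|\mathbb E_{P_t}u_t-\mathbb E_{Q_t}u_t|\le\sqrt{2D}\,(\sqrt{v_P}+\sqrt{v_Q}).$$

*(iii) Let $\hat\jmath(x_S)$ maximize $P_j(x_S)$ over $j\in[K]$, with a fixed rule for ties. Then*

$$P_l(\hat\jmath=j)\le\prod_{t\in S}(1-h_t(l,j))\le e^{-D_S(l,j)}.$$

*Proof.* (i) The first claim follows from $a+b\le(\sqrt a+\sqrt b)^2\le2(a+b)$. For the second, write $Q_t+z(P_t-Q_t)=\bar P_t\,(1+(2z-1)u_t)$. Since $\mathbb E_{\bar P_t}u_t=0$, Cauchy–Schwarz bounds its norm by $(1+2|2z-1|^2h_t)^{1/2}$.

(ii) We have $\sqrt{v_P}=\|u\psi_P\|_2$, so the first claim is the triangle inequality. The second is Cauchy–Schwarz applied to $\sum|\psi_P-\psi_Q|\cdot|u|(\psi_P+\psi_Q)$.

(iii) On the event $\hat\jmath=j$ we have $P_l(x_S)\le\sqrt{P_l(x_S)P_j(x_S)}$. Sum over $x_S$. ∎

**Proof of Lemma 1.** Let $S$ have rate $4/5$. Given $S$ and $x_S$, put $Q=P_{\hat\jmath(x_S)}$. Define a vector-valued polynomial, with entries indexed by $(S,x)$:

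$$F(z)(S,x)=\Pr(S)\sum_jc_jP_j(x_S)\prod_{t\notin S}\big(Q_t+z(P_{j,t}-Q_t)\big)(x_t).$$

At $z=1$ we have $\|F(1)\|_1=\|\Delta\|_1$.

For $z\in[0,1/2]$, let $T\subseteq[n]\setminus S$ have rate $z$. Expanding the product gives

$$F(z)(S,x)=\Pr(S)\,\mathbb E_T\Big[\Delta_{S\cup T}(x_{S\cup T})\prod_{t\notin S\cup T}Q_t(x_t)\Big].$$

The set $S\cup T$ has rate at most $0.9$, and $Q$ depends only on $(S,x_S)$. Hence $\|F(z)\|_1\le\|\mathsf E_{0.9}\Delta\|_1$ on this segment.

For $|2z-1|\le2$, parts (i) and (iii) of Lemma A.1 give

$$\|F(z)\|_1\le\sum_j|c_j|\sum_{i=1}^K\prod_t\Big(\tfrac45(1-h_t(i,j))+\tfrac15(1+4h_t(i,j))\Big)\le K.$$

The function $\log\|F(z)\|_1$ is subharmonic. Let $\theta\in(0,1)$ be the harmonic measure of the slit $[0,1/2]$, seen from $z=1$, in the domain $\{|z-1/2|<1\}\setminus[0,1/2]$. It is an absolute constant. The two-constants theorem [18] bounds the value at $z=1$ by the average of the two boundary bounds, with weights $\theta$ and $1-\theta$. Thus

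$$\|\Delta\|_1\le K^{1-\theta}\|\mathsf E_{0.9}\Delta\|_1^\theta,\qquad\text{that is,}\qquad\frac{\|\mathsf E_{0.9}\Delta\|_1}{K}\ge\Big(\frac{\|\Delta\|_1}{K}\Big)^{1/\theta}.$$

Apply this inequality $i=\lceil\log(1/p)/\log(10/9)\rceil$ times. Then $0.9^i\le p$, and $\theta^{-i}\le C_0p^{-C_0}$ for a suitable $C_0$. ∎

The next lemma finds a product test when the components are close together.

**Lemma A.2.** *Let $K\ge2$ and $R\ge1$. Let $\Delta$ be a signed $K$-mixture with $\|\Delta\|_1\ge e^{-R}$. Suppose some product distribution $Q$ satisfies $D(P_j,Q)\le R$ whenever $c_j\neq0$. Then $\|\Delta\|_\otimes\ge K^{-C_1R}$, where $C_1$ is an absolute constant.*

*Proof.* Discard the components with $c_j=0$.

*Selecting a degree.* Write

$$\sum_jc_j\bigotimes_t\big(Q_t+z(P_{j,t}-Q_t)\big)=\sum_dz^dF_d.$$

By Lemma A.1(i), the norm is at most $e^{25R}$ on $|z|=2$. Cauchy's estimate gives $\|F_d\|_1\le e^{25R}2^{-d}$, so the terms with $d>40R$ have total norm at most $e^{-R}/2$. Since $\sum_dF_d=\Delta$, some $d\le40R$ has $\|F_d\|_1\ge e^{-R}/(82R)\ge e^{-6R}$. If $d=0$, the constant test suffices. Assume $d\ge1$.

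*Separating the $d$ factors.* Color the coordinates independently and uniformly with $d$ colors, as in [19], and call the classes $I_1,\dots,I_d$. Put

$$G_{j,i}=\sum_{t\in I_i}(P_{j,t}-Q_t)\otimes Q_{I_i\setminus\{t\}},\qquad\Lambda=\sum_jc_j\bigotimes_{i=1}^dG_{j,i}.$$

Then $\mathbb E\Lambda=(d!/d^d)F_d$. Fix a coloring with $\|\Lambda\|_1\ge e^{-d-6R}$.

For each $i$, the span of the $G_{j,i}$ is a subspace of $\ell_1$ of dimension at most $K$. By Auerbach's lemma, it has a basis of unit vectors whose dual functionals have norm one. By Hahn–Banach, these functionals are given by real functions bounded by one. Expand $\Lambda$ in the tensor product of the $d$ bases, which has at most $K^d$ elements. Its largest coefficient yields functions $f_i$ on $\Sigma^{I_i}$ with $|f_i|\le1$ and

$$\Big|\sum_jc_j\prod_{i=1}^d\langle G_{j,i},f_i\rangle\Big|\ge K^{-d}e^{-d-6R}.\tag{A.1}$$

*Forming a product function.* For $t\in I_i$, let $u_t(y)$ be the mean of $f_i$ when $x_t=y$ and the other coordinates are drawn from $Q$, minus $\mathbb E_Qf_i$. Then

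$$|u_t|\le2,\qquad\mathbb E_{Q_t}u_t=0,\qquad\langle G_{j,i},f_i\rangle=\sum_{t\in I_i}\mathbb E_{P_{j,t}}u_t.$$

The $u_t$ are projections of $f_i$ onto mutually orthogonal subspaces of $L^2(Q)$, so $\sum_{t\in I_i}\mathbb E_{Q_t}u_t^2\le1$.

For $w\in\mathbb C^d$ with all $|w_i|=1$, put $\phi(x)=\prod_i\prod_{t\in I_i}(1+w_iu_t(x_t)/4)$. The coefficient of $w_1\cdots w_d$ in $\langle\Delta,\phi\rangle$ is $4^{-d}$ times the sum in (A.1). Hence some $w$ gives

$$|\langle\Delta,\phi\rangle|\ge\eta:=(4eK)^{-d}e^{-6R}.$$

Apply Lemma A.1(ii) to the functions $u_t/2$, for which $v_Q\le d/4\le10R$. For every $j$,

$$\mathbb E_{P_j}|\phi|^2\le\exp\Big(\sum_t\big(\tfrac12|\mathbb E_{P_{j,t}}u_t|+\tfrac1{16}\mathbb E_{P_{j,t}}u_t^2\big)\Big)\le B:=e^{CR}.$$

*Making it bounded.* Put $H=2B/\eta$ and $\tilde\phi=\phi\min\{1,H^2/|\phi|^2\}$. Then $\mathbb E_{P_j}|\phi-\tilde\phi|\le B/H=\eta/2$, so $|\langle\Delta,\tilde\phi\rangle|\ge\eta/2$. The function $\phi$ has no zeros. For a standard Cauchy variable $\omega$,

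$$\frac{\tilde\phi}{H}=\frac{\phi}{|\phi|}\,e^{-|\log(|\phi|/H)|}=\mathbb E_\omega\Big[\frac\phi{|\phi|}\Big(\frac{|\phi|}H\Big)^{\mathrm i\omega}\Big].$$

Each function inside the expectation is a product test. Therefore $\|\Delta\|_\otimes\ge\eta/(2H)=\eta^2/(4B)\ge K^{-C_1R}$. ∎

We next construct the filters. Say that a function has *mass at most $W$* if it is an integral of product tests against a complex measure of total variation at most $W$. Mass bounds multiply under pointwise products, even when the factors depend on the same coordinates. A function $f$ of mass at most $W$ satisfies

$$|\langle\Delta,f\rangle|\le W\|\Delta\|_\otimes.\tag{A.2}$$

A *filter* on $A\subseteq[n]$ is a function $\sigma:\Sigma^A\to[0,1]$ such that both $\sigma$ and $1-\sigma$ have mass at most $C_2$. The absolute constant $C_2\ge1$ is fixed in the next proof. For any function $f$ on $\Sigma^A$, write $f[l]=\mathbb E_{P_l}f$.

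**Lemma A.3.** *Let $C_3=5000$, $R\ge1$ and $\delta=e^{-R}$. If $D_A(i,j)\ge C_3R$, there are filters $\sigma_1,\sigma_2,\sigma_3$ on $A$ such that, for every component $l$:*

*(i) if $D_A(l,j)\le R$, then $\sigma_1[l]\ge1-\delta$;*

*(ii) if $D_A(l,i)\le R$, then $\sigma_3[l]\le\delta$;*

*(iii) for $s=1,2$, if $\sigma_s[l]>\delta$, then $\sigma_{s+1}[l]\ge1-\delta$.*

*Proof.* All sums are over $t\in A$. Put $u_t=(P_{j,t}-P_{i,t})/(P_{j,t}+P_{i,t})$, $v_l=\sum_t\mathbb E_{P_{l,t}}u_t^2$ and $\tau=(v_i+v_j)/2$. Lemma A.1(i) gives $\tau\ge C_3R$. Define

$$Z(x)=\frac1\tau\Big(\sum_tu_t(x_t),\ \sum_tu_t(x_t)^2\Big),\qquad z_l=\mathbb E_{P_l}Z,\qquad\xi(z)=\min\{2,\|z-z_j\|_\infty\}.$$

The first coordinates of $z_i$ and $z_j$ differ by exactly $2$. Their second coordinates are at most $2$. We claim that, for every $l$,

$$P_l\big(|\xi(Z)-\xi(z_l)|>0.1\big)\le\delta.\tag{A.3}$$

If $v_l\le8\tau$, both sums in $Z$ have variance at most $8\tau$ and centered summands bounded by $2$. Bernstein's inequality bounds the probability by $4e^{-\tau/1700}\le\delta$. If $v_l>8\tau$, the Chernoff bound gives $\sum_tu_t^2\ge v_l/2>4\tau$, except with probability $e^{-v_l/8}\le\delta$. On that event $\xi(Z)=\xi(z_l)=2$. This proves (A.3).

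For $s=1,2,3$, fix a smooth $\chi_s:\mathbb R^2\to[0,1]$ that equals $1$ for $\|z\|_\infty\le0.3s$ and $0$ for $\|z\|_\infty\ge0.3s+0.1$. Set $\sigma_s=\chi_s(Z-z_j)$. For real $\omega\in\mathbb R^2$, the function $e^{\mathrm i\langle\omega,Z(x)-z_j\rangle}$ is a product test. By Fourier inversion, $\sigma_s$ and $1-\sigma_s$ have mass bounded by an absolute constant, which we take as $C_2$.

If $D_A(l,j)\le R$, apply Lemma A.1(ii) to $u_t$ and to $u_t^2$. It gives

$$\|z_l-z_j\|_\infty\le4\sqrt{R/\tau}+2R/\tau\le0.1.$$

Likewise, $D_A(l,i)\le R$ gives $\|z_l-z_i\|_\infty\le0.1$, and hence $\xi(z_l)\ge1.9$. Together with (A.3), these prove (i) and (ii).

Finally, if $\sigma_s[l]>\delta$, then (A.3) forces $\xi(z_l)<0.3s+0.2$. Applying (A.3) again, $\xi(Z)<0.3(s+1)$ with probability at least $1-\delta$. This proves (iii). ∎

**Proof of Lemma 2.**

*Parameters.* Put $C'=4(C_3+1)$ and $\lambda=C_4\log K$, where $C_4\ge\max\{65C_1C'+2,\,5\}$ is an absolute constant. Define

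$$m=\Big\lceil\sqrt{\log K/\log\log K}\Big\rceil,\qquad b=2K^{1/m},\qquad M=\lceil b\log K\rceil+1,$$

and, for $0\le s\le m$,

$$\rho_s=\frac{\lambda^{s-m}}4,\qquad\eta_0=(\epsilon/K)^{C_0\rho_0^{-C_0}},\qquad a_s=\lambda^s\Big(M+\log\frac{8mK^2}{\eta_0}\Big).$$

Finally let $R=16a_m$ and $\delta=e^{-R}$. Note that $\rho_sR=4a_s$.

*Partition of the coordinates.* Independently place each coordinate in block $B_s$ with probability $\rho_s$, for $0\le s\le m$, and otherwise in block $A$. Put $T_s=B_0\cup\dots\cup B_s$. The rate of $A$ is at least $1/2$, and the rate of $T_s$ is at most $2\rho_s$.

For a set $S$ of rate $\rho$ and any pair of components, $0\le h_t\le1$ implies $\mathbb Ee^{-D_S}\le e^{-\rho D/2}$ and $\mathbb Ee^{D_S}\le e^{2\rho D}$. By Markov's inequality, each of the following fails with probability at most $e^{-a_0}$:

$$D_A\ge D/4-a_0,\qquad D_{B_s}\ge\rho_sD/2-a_0\ \ (1\le s\le m),\qquad D_{T_s}\le4\rho_sD+a_0\ \ (0\le s<m).$$

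Over all pairs, the failure probability is at most $3mK^2e^{-a_0}<\eta_0/2$. On the other hand, Lemma 1 gives $\mathbb E\|\Delta_{B_0}\|_1\ge\eta_0$. This norm is at most one, so it is at least $\eta_0/2$ with probability at least $\eta_0/2$.

We can therefore fix a partition such that $\|\Delta_{T_0}\|_1\ge e^{-a_0}$ and, for every pair of components,

$$D\ge C'R\ \Longrightarrow\ D_A\ge C_3R,\tag{A.4}$$

$$D>R\ \Longrightarrow\ D_{B_s}\ge a_s\qquad(1\le s\le m),\tag{A.5}$$

$$D\le4C'R\ \Longrightarrow\ D_{T_s}\le65C'a_s\qquad(0\le s<m).\tag{A.6}$$

*The invariant.* We maintain a product $f$ of filters on $A$, starting with $f=1$. Let

$$\Delta^f=\sum_{x_A}f(x_A)\Delta(x_A,\cdot)=\sum_l c_lf[l]\,(P_l)_{[n]\setminus A},\qquad J=\{l:f[l]>\delta\}.$$

Multiplying $f$ by a filter can only shrink $J$. If $J$ is empty, then $\|\Delta^f\|_1\le\delta$. At the start of stage $s$, we require that

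$$f\text{ has at most }sM\text{ factors},\qquad|J|\le K/b^s,\qquad\|\Delta^f_{T_s}\|_1\ge e^{-a_s}.\tag{A.7}$$

This holds for $s=0$. It cannot hold for $s=m$, since $J$ would be empty and $\delta<e^{-a_m}$. We show that every stage $s<m$ either establishes (A.7) for $s+1$ or proves

$$\|\Delta\|_\otimes\ge e^{-a_m}C_2^{-mM}.\tag{A.8}$$

*Step 1: exhausting the balanced filters.* Call a filter $\sigma$ on $A$ *balanced* if at least $|J|/b$ members $l$ of $J$ have $\sigma[l]\le\delta$, and at least $|J|/b$ have $\sigma[l]\ge1-\delta$. While one exists, replace $f$ by $f\sigma$ or $f(1-\sigma)$, whichever gives the larger $\|\Delta^f_{T_s}\|_1$.

Each replacement keeps at least half of this norm and multiplies $|J|$ by at most $1-1/b$. After $M$ replacements, $J$ would be empty while the norm would be at least $2^{-M}e^{-a_s}\ge e^{-2a_s}>\delta$. So the process stops after fewer than $M$ replacements. At that point no filter is balanced, and

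$$\|\Delta^f_{T_s}\|_1\ge e^{-2a_s}.\tag{A.9}$$

*Step 2: classifying the components.* Call $j\in[K]$ *light* if some filter $\sigma$ on $A$ has both of these properties:

- $\sigma[l]\ge1-\delta$ for every $l$ with $D(l,j)\le R$;
- $\sigma[l]>\delta$ for at most $|J|/b$ members $l$ of $J$.

Otherwise call $j$ *heavy*. We claim that any two heavy indices $i,j$ satisfy $D(i,j)<C'R$.

If not, (A.4) lets us apply Lemma A.3. Since $D_A\le D$, the filter $\sigma_1$ has the first property for $j$. As $j$ is heavy, more than $|J|/b$ members of $J$ have $\sigma_1[l]>\delta$, and hence $\sigma_2[l]\ge1-\delta$. Similarly, $1-\sigma_3$ has the first property for $i$. Thus more than $|J|/b$ members of $J$ have $\sigma_3[l]<1-\delta$, and hence $\sigma_2[l]\le\delta$. This makes $\sigma_2$ balanced, a contradiction.

*Step 3: locating the discrepancy.* Apply the decoder of Lemma A.1(iii) to the block $B_{s+1}$, and put

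$$g_j(l)=P_l\big(\hat\jmath(x_{B_{s+1}})=j\big),\qquad\Delta^{f,j}=\sum_lc_lf[l]g_j(l)\,(P_l)_{T_s}.$$

Then $\sum_j\Delta^{f,j}=\Delta^f_{T_s}$. By (A.5),

$$D(l,j)>R\ \Longrightarrow\ g_j(l)\le e^{-a_{s+1}}.\tag{A.10}$$

*Case 1: some light $j$ has $\|\Delta^{f,j}\|_1\ge2e^{-a_{s+1}}$.* Let $\sigma$ be a filter witnessing that $j$ is light, and put $f'=f\sigma$. For $D(l,j)\le R$, we have $|f'[l]-f[l]|\le\delta\le e^{-a_{s+1}}$. For all other $l$, we have (A.10). Hence $\|\Delta^{f',j}\|_1\ge e^{-a_{s+1}}$.

The measure $\Delta^{f',j}$ is obtained from $\Delta^{f'}_{T_{s+1}}$ by summing over those $x_{B_{s+1}}$ with $\hat\jmath=j$. Therefore $\|\Delta^{f'}_{T_{s+1}}\|_1\ge e^{-a_{s+1}}$. The set $J$ has shrunk by a factor of at least $b$, and this stage has used at most $M$ filters. So $f'$ satisfies (A.7) for $s+1$.

*Case 2: there is no such light $j$.* Define the signed $K$-mixture

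$$\Delta^*=\sum_{j\text{ heavy}}\ \sum_{l:\,D(l,j)\le R}c_lf[l]g_j(l)\,(P_l)_{T_s}.$$

The case assumption and (A.10) give

$$\|\Delta^f_{T_s}-\Delta^*\|_1\le2Ke^{-a_{s+1}}.\tag{A.11}$$

Since $a_{s+1}=C_4a_s\log K$, (A.9) implies $\|\Delta^*\|_1\ge e^{-3a_s}$. In particular, a heavy index $j_0$ exists.

By Step 2 and the triangle inequality for $\sqrt D$, every $l$ appearing in $\Delta^*$ has $D(l,j_0)\le4C'R$. By (A.6), it has $D_{T_s}(l,j_0)\le65C'a_s$. Lemma A.2, applied on the coordinates $T_s$ with radius $65C'a_s$, gives

$$\|\Delta^*\|_\otimes\ge K^{-65C_1C'a_s}\ge K^{2a_s}e^{-a_{s+1}}\ge3Ke^{-a_{s+1}}.$$

By (A.11), some product test $\varphi$ on $T_s$ has $|\langle\Delta^f_{T_s},\varphi\rangle|\ge e^{-a_m}$. This inner product equals $\langle\Delta,f\varphi\rangle$, and $f\varphi$ has mass at most $C_2^{mM}$. Now (A.2) proves (A.8).

*Conclusion.* Since (A.7) is impossible for $s=m$, Case 2 occurs at some stage and (A.8) holds. Our parameters satisfy

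$$a_m+mM\log C_2\le\lambda^{O(m)}K^{1/m}\log(2/\epsilon).$$

Both $m\log\lambda$ and $(\log K)/m$ are $O(\sqrt{\log K\log\log K})$, which proves the lemma. ∎

**Proof of Lemma 3.** For $p\ge1/2$, the claim follows from monotonicity. Let $p<1/2$.

The modulus of $\langle\mathsf E_{1/2}\Delta,\varphi\rangle$ is convex in each value $\varphi_t(y)$. Its maximum is therefore attained with all values of modulus one. After rotating each $\varphi_t$, we may also assume $\varphi_t(\bot)=1$.

If $\varphi_t(y)\ne1$, then $2/(1-\varphi_t(y))=1+\mathrm ib_t(y)$ for a real number $b_t(y)$. In that case put

$$\psi_t^w(y)=1-\frac1{w+\mathrm ib_t(y)},$$

and otherwise put $\psi_t^w(y)=1$. The function $G(w)=\sum_x\Delta(x)\prod_t\psi_t^w(x_t)$ is analytic for $\operatorname{Re}w>0$. Since $\psi^1_t=(1+\varphi_t)/2$, we have $|G(1)|=\|\mathsf E_{1/2}\Delta\|_\otimes$.

For $0<\rho\le1$ and $\operatorname{Re}v\ge1/(2\rho)$, we have $|\rho-1/v|\le\rho$. Thus $\operatorname{Re}w\ge1/(2\rho)$ implies $\psi^w_t=1-\rho+\rho\varphi'_t$ for some $|\varphi'_t|\le1$. Setting $\varphi'_t(\bot)=1$, we obtain

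$$|G(w)|=|\langle\mathsf E_\rho\Delta,\varphi'\rangle|\le\|\mathsf E_\rho\Delta\|_1.$$

So $|G|\le1$ for $\operatorname{Re}w\ge1/2$, and $|G|\le\|\mathsf E_p\Delta\|_1$ on the line $\operatorname{Re}w=1/(2p)$. Hadamard's three-lines theorem gives

$$|G(1)|\le\|\mathsf E_p\Delta\|_1^{p/(1-p)}\le\|\mathsf E_p\Delta\|_1^p.\qquad∎$$

**Proof of Lemma 4.** We use induction on $K$. The case $K=1$ is an equality. For the inductive step, put $Q=P_K$ and write

$$\Delta=\Delta_\emptyset Q+\sum_{t=1}^n\big(\Delta_{[t]}-\Delta_{[t-1]}\otimes Q_t\big)\otimes Q_{\{t+1,\dots,n\}}.$$

Fixing $x_t=y$ in the bracket leaves

$$\Delta^{t,y}=\sum_{j<K}c_j(P_{j,t}(y)-Q_t(y))\,(P_j)_{[t-1]},$$

which has $K-1$ components. For $S\subseteq[t-1]$,

$$\sum_y\|\Delta^{t,y}_S\|_1=\|\Delta_{S\cup\{t\}}-\Delta_S\otimes Q_t\|_1\le2\|\Delta_{S\cup\{t\}}\|_1.$$

Apply the induction hypothesis to each $\Delta^{t,y}$ and sum. Each nonempty set of size at most $K-1$ occurs once as $S\cup\{t\}$. ∎

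**Proof of Lemma 5.** Put $\vartheta=C_5m^2/n\le1$ and $\theta_i=\vartheta\sin^2(\pi i/2m)$ for $0\le i<2m$. Let $\mu$ and $\nu$ be the uniform mixtures of $\mathrm{Bern}(\theta_i)^{\otimes n}$ over even and odd $i$, respectively.

*Marginals.* For $d<m$, the quantity $\theta_i^d$ is a trigonometric polynomial of degree $d$ in $\pi i/m$. Hence $\sum_i(-1)^i\theta_i^d=0$. The polynomial

$$F(z)=\frac1{2m}\sum_i(-1)^i(1-z\theta_i,\ z\theta_i)^{\otimes r}$$

therefore has a zero of order at least $m$ at the origin. The distance between the marginals is $\|F(1)\|_1$. If $r<m$, then $F$ vanishes identically. In general $\|F(z)\|_1\le e^{2|z|\vartheta r}$. The maximum principle for $F(z)/z^m$ on $|z|\le e^2$ gives

$$\|F(1)\|_1\le\exp(-2m+2e^2\vartheta r),$$

which is at most $e^{-m}$ when $2e^2C_5mr\le n$.

*Complete records.* Draw $i$ uniformly, and let $X$ be the number of ones in a sample from $\mathrm{Bern}(\theta_i)^{\otimes n}$. With $y_i=\sqrt{n\theta_i}$, we have $\mathbb E[(\sqrt X-y_i)^2\mid i]\le1$, because $\operatorname{Var}(X\mid i)\le y_i^2$.

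The indices $i$ and $2m-i$ have the same bias and the same parity. For $0\le i<m$,

$$y_{i+1}-y_i=2m\sqrt{C_5}\,\sin\frac{\pi}{4m}\cos\frac{\pi(2i+1)}{4m}\ge\sqrt{C_5}\,\frac{m-i}{2m}.$$

Guess the parity of $i$ from the value among $y_0,\dots,y_m$ that is nearest to $\sqrt X$. If $|i-m|\ge0.1m$, the gaps adjacent to $y_i$ are at least $\sqrt{C_5}/20$. Markov's inequality then bounds the conditional error by $1600/C_5=0.1$. Since $m\ge10$, the remaining indices have probability at most $0.15$. The total error is at most $1/4$, so $\mathrm{TV}(\mu,\nu)\ge1/2$. ∎
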